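# Duality gaps and replica symmetry breaking in random polynomial programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the program
$$\mathrm P\mapsto \inf_{|x|=1}\{f_0(x)\mid f_i(x)\le b_i,\ i=1,\dots,m\},$$
where the $f_i$ are independent, identically distributed, rotation-invariant Gaussian polynomials. The number $m$ is fixed, the constraints are binding, and the number of variables tends to infinity. The duality gap vanishes exactly when the randomized version of P has an optimal solution with one atom. We relate the atoms to the Parisi measure of the associated spherical spin glass. If at least two degrees occur in the data, the probability of a zero gap tends to one if and only if the spin glass is replica symmetric. If infinitely many degrees occur in the limit, the number of atoms minus one is asymptotically binomial, even under full replica symmetry breaking. If all large degrees occur and replica symmetry is broken, the inner product between the atoms of a two-atom solution follows an explicit reweighting of the Parisi measure.

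**Contents**

1 Introduction
2 On the optimal randomization
3 A projection problem
References
A–F Proofs

## 1 Introduction

Let $X$ be the unit sphere of $R^n$, and consider the pair
$$\mathrm P\mapsto \inf_{x\in X}\{f_0(x)\mid f_i(x)\le b_i,\ i=1,\dots,m\},$$
$$\mathrm D\mapsto \sup_{\lambda\ge0}\ \min_{x\in X}\Big\{f_0(x)+\sum_{i=1}^m\lambda_i[f_i(x)-b_i]\Big\}.$$
Lasserre [7] explains the gap between such problems through the randomized program
$$\mathrm{PP}\mapsto\inf_\mu\Big\{\int f_0\,d\mu\ \Big|\ \int f_i\,d\mu\le b_i,\ i=1,\dots,m\Big\},$$
where $\mu$ is a probability measure. Under a Slater-type condition, D and PP have the same value, and $m+1$ atoms suffice for an optimal $\mu$. Let $N$ be the least number of atoms of an optimal $\mu$. The gap is then zero if and only if $N=1$. We ask where $N$ typically lies between $1$ and $m+1$, and how the atoms are placed.

For random quadratic data, Burer and Ye [3] and Wang and Kılınç-Karzan [16] show that the semidefinite relaxation is exact with high probability when there are few constraints. We know of no published counterpart in higher degree.

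We treat Gaussian polynomials with covariance $\xi(\langle x,x'\rangle)/n$, for fixed $m$ and $n\to\infty$. Each $f_i$ is then the Hamiltonian of a spherical spin glass. The quadratic behaviour persists when $\xi''(1)\le\xi'(1)$, which is the replica symmetric phase. If $\xi$ is not a monomial, it persists nowhere else (Corollary 2). The same inequality marks the threshold at which the landscape becomes topologically trivial [2].

When $\xi$ has infinitely many terms, $N-1$ is asymptotically binomial, with a parameter $\theta$ computed from the Parisi measure (Theorem 3). When it has all large degrees and $\theta>0$, the Parisi measure itself can be recovered from the two-atom solutions (Theorem 4).

The number $1-\theta$ is a ratio of two susceptibilities, that of a single state and that of equilibrium. Physicists attribute their difference to level crossings (see [17] and the references therein). For homogeneous models, Subag and Zeitouni [14] analyse the response of the lowest states to a perturbation, using that these states are isolated, strongly convex wells. Under full replica symmetry breaking the Hessians have no spectral gap [12]. The main difficulty is then to distinguish a true second atom from an almost flat direction at the first.

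We do this by replacing PP with a nearest-point problem, whose Jacobian we test against terms of very high degree. Several tools come from elsewhere:

- Amelunxen and Bürgisser [1] locate the solution of a Gaussian conic program through curvature measures.
- The probability law of Section 3 is the one attached to the Wills functional [8, 15].
- The trace of the Jacobian of a projection is Stein's count of degrees of freedom [9].
- Probing overlaps by terms of many degrees is the usual method for generic spin glasses [10].

## 2 On the optimal randomization

Fix $\xi(q)=\sum_{p\ge1}\gamma_p^2q^p$ with $\gamma_p\ge0$, and integers $d_n\to\infty$.

**Assumption A:** *$\xi$ is not linear and has radius of convergence larger than $1$. The $f_i$, $i=0,\dots,m$, are independent copies of*
$$x\mapsto \frac1{\sqrt n}\sum_{p\le d_n}\gamma_p\sum_{i_1,\dots,i_p}g_{i_1\dots i_p}\,x_{i_1}\cdots x_{i_p},$$
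*with independent standard normal coefficients $g_{i_1\dots i_p}$.*

If $\xi$ is a polynomial, the degree is eventually constant. Otherwise it grows at an arbitrary rate. We write $\xi_n$ for the truncation of $\xi$ at degree $d_n$.

### 2.1 The Parisi measure

Let $z>0$, and let $\zeta:[0,1)\to[0,\infty)$ be nondecreasing, right-continuous and integrable. Let $\nu$ be the measure with $\nu([0,q])=\zeta(q)$, and put $\hat z(q)=z+\int_q^1\zeta$. Define
$$\mathcal Q(\zeta,z)=\frac12\Big(\xi'(1)z+\int_0^1\xi'\zeta\,dq+\int_0^1\frac{dq}{\hat z(q)}\Big).$$
We use the following results of [4, 6], as quoted in [12, Propositions 1.1 and 1.13]. The functional $\mathcal Q$ has a unique minimizer, and $\max_Xf_0\to E_*:=\min\mathcal Q$ in probability. With $G(q)=\xi'(q)-\int_0^q\hat z^{-2}$ and $g(q)=\int_q^1G$, the minimizer is characterized by
$$G(1)=0,\qquad g\ge0,\qquad g=0\ \text{ on the support of }\nu. \tag{1}$$

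From now on $(\zeta,z)$ is this minimizer, and $\nu$ is the *Parisi measure*. Expanding $g$ at $1$ gives $z^2\xi''(1)\le1$. Since $\xi'$ is convex, (1) also shows that $\zeta=0$ (*replica symmetry*) if and only if $\xi''(1)\le\xi'(1)$. Minimality under scaling of $(\zeta,z)$ gives
$$E_*=\xi'(1)z+\int_0^1\xi'\zeta\,dq=\int_0^1\frac{dq}{\hat z}.$$
Set
$$\tau_p=\int_0^1q^{p-1}\zeta\,dq,\qquad \tau_*=\inf\{\tau_p\mid\gamma_p>0\},$$
$$\theta=1-\frac{\xi'(1)z}{E_*},\qquad \theta'=1-\frac{\xi'(1)(z+\tau_*)}{E_*}.$$
Since $\theta E_*=\sum_pp\gamma_p^2\tau_p$, we have $0\le\theta'\le\theta<1$.

**Condition B:** *$m\ge1$ and $b\in R^m$ are fixed, $b_i<0$ for all $i$, and $|b|<E_*$.*

Under this condition, with probability tending to one, PP is feasible, every constraint binds, and $\max\mathrm D=\min\mathrm{PP}$ (see Appendix B). We put $N=\infty$ when PP is infeasible. All limits are as $n\to\infty$.

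### 2.2 The general case

**Theorem 1** *Let Assumption A and Condition B hold. Then*

(a) $\limsup\mathbb P(N-1\ge k)\le\mathbb P(\mathrm{Bin}(m,\theta)\ge k)$ *for every $k$;*

(b) *the probability of a zero gap satisfies*
$$(1-\theta)^m\le\liminf\mathbb P(\inf\mathrm P=\sup\mathrm D)\le\limsup\mathbb P(\inf\mathrm P=\sup\mathrm D)\le(1-\theta')^m.$$

The proof is in Appendix D.

**Corollary 2** *Assume in addition that at least two of the $\gamma_p$ are positive. Then the probability of a zero gap tends to one if and only if*
$$\gamma_1^2\ \ge\ \sum_{p\ge3}p(p-2)\gamma_p^2. \tag{2}$$
*If (2) fails, then $\theta'>0$.*

**Proof:** Inequality (2) is $\xi''(1)\le\xi'(1)$. If it holds, then $\zeta=0$ and $\theta=0$. If it fails, then $\zeta\ne0$ and $\tau_p$ is strictly decreasing in $p$. Hence $\theta'E_*=\sum_pp\gamma_p^2(\tau_p-\tau_*)>0$. Apply Theorem 1(b). ♠

For instance, for the cubic data $\xi(q)=\gamma_1^2q+q^3$ with $\gamma_1>0$, the gap is absent with probability tending to one exactly when $\gamma_1^2\ge3$.

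### 2.3 The law of the atoms

**Theorem 3** *Let Assumption A and Condition B hold. Assume that either*

(i) *infinitely many $\gamma_p$ are positive, or*

(ii) *$\xi$ is even and $z^2\xi''(1)<1$.*

*Then*
$$\mathbb P(N=k+1)\to\binom mk\theta^k(1-\theta)^{m-k},\qquad k=0,\dots,m.$$

The proof is in Appendix E. Case (i) places no restriction on the type of replica symmetry breaking. Case (ii) is the easier one, in which the Hessians have a spectral gap, and it allows a fixed degree.

**Theorem 4** *Let Assumption A and Condition B hold. Assume that $\gamma_p>0$ for all large $p$ and that (2) fails. On $\{N=2\}$, for large $n$, PP almost surely has a unique optimal solution, with atoms $x_0,x_1$. Conditionally on $N=2$, the law of $\langle x_0,x_1\rangle$ converges weakly to*
$$\frac{\xi(1)-\xi(q)}{\theta E_*}\ \nu(dq).$$

The proof is in Appendix F. The limit does not depend on $m$ or $b$.

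### 2.4 Example: Full replica symmetry breaking

Let $\gamma_1=0$ and $\gamma_p^2=(3/4)^{p-2}/(p(p-1))$ for $p\ge2$, so that $\xi''(q)=(1-3q/4)^{-1}$. The choice $\hat z(q)=(1-3q/4)^{1/2}$ gives $G\equiv0$, so it is the minimizer. Thus
$$z=\tfrac12,\qquad E_*=\tfrac43,\qquad \xi'(1)=\tfrac83\log2,\qquad \nu=\tfrac38\delta_0+\tfrac9{64}(1-3q/4)^{-3/2}\,dq.$$
The probability of a zero gap tends to $(\log2)^m$. The limiting inner product of two atoms has an atom at $0$ and a positive density on all of $(0,1)$.

For a polynomial $\xi$ with $\theta>0$ that is not covered by (ii), we obtain only the bounds of Theorem 1. We do not determine the size of the gap, or the joint position of three or more atoms.

## 3 A projection problem

Let $\mathcal H$ be the orthogonal sum of the spaces $(R^n)^{\otimes p}$ with $p\le d_n$ and $\gamma_p>0$. Let $\pi_p$ be the projector onto the $p$th summand. Below, $p$ always denotes a fixed degree with $\gamma_p>0$. Put
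$$\varphi(x)=n^{-1/2}(\gamma_px^{\otimes p})_p,\qquad \mathcal K=\mathrm{conv}\,\varphi(X),\qquad y_p=p\gamma_p^2(z+\tau_p).$$
Then $\langle\varphi(x),\varphi(x')\rangle=\xi_n(\langle x,x'\rangle)/n$. A vector $Z\in\mathcal H$ defines the polynomial $Z(x)=\langle Z,\varphi(x)\rangle$, and $f_i=Z_i(\cdot)$ with independent standard Gaussian $Z_i$.

A measure $\mu$ enters PP only through $T=\int\varphi\,d\mu\in\mathcal K$. Given the constraints, the value of PP is concave in $Z_0$, hence differentiable almost everywhere. So when PP is feasible, the optimal vector $T^*$ is almost surely unique. We have $N=N(T^*)$, where $N(T)$ is the least number of points of $\varphi(X)$ whose convex hull contains $T$.

Hessians on $X$ are Riemannian.

**Lemma 5** *Let $Z$ be standard Gaussian and $\eta_n\to0$. The following hold in probability, uniformly over the $x$ with $Z(x)\ge\max_XZ-\eta_n$.*

(a) *$Z(x)\to E_*$ and $(\pi_pZ)(x)\to y_p$.*

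(b) *The spectral law of $-\nabla^2Z(x)$ converges to a law $\sigma$ on $[0,\infty)$ with $\int t^{-1}\sigma(dt)=z$.*

(c) *In case (ii) of Theorem 3, $-\nabla^2Z(x)\succeq aI$ for a constant $a>0$.*

*Moreover, $\max_X|Z|$ and $\max_X|\pi_pZ|$ have bounded exponential moments of every order, and the Lipschitz constant of $\pi_pZ$ on $X$ is bounded in probability.*

Now, for $Z\in\mathcal H$, let $T=T(Z)$ be the nearest point of $\mathcal K$, and let $H=Z-T$. The map $T$ is $1$-Lipschitz and is the gradient of the convex function
$$\Psi(Z)=\max_{T'\in\mathcal K}\ \langle Z,T'\rangle-\tfrac12|T'|^2.$$
Its Jacobian $\Gamma$ is therefore symmetric, with $0\preceq\Gamma\preceq I$, almost everywhere.

Under $\tilde{\mathbb P}$, let $Z$ have density proportional to $e^{-|H|^2/2}$. Given $Z$, let $M$ be a sum of independent Bernoulli variables whose means are the eigenvalues of $\Gamma$. Then $\tilde{\mathbb E}[s^M\mid Z]=\det(I-\Gamma+s\Gamma)$.

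**Lemma 6** *Let Assumption A and Condition B hold.*

(a) *For $s>0$ and $t\ge0$,*
$$\tilde{\mathbb E}\det\big(I-\Gamma+(sI+t\pi_p)\Gamma\big)\to e^{(s-1)E_*+ty_p}.$$
*In particular, $M$ converges in law to $\mathrm{Poisson}(E_*)$ and has bounded moments.*

(b) *The conclusions of Lemma 5 hold under $\tilde{\mathbb P}$, and $\tilde{\mathbb E}\,\mathrm{tr}(\pi_p\Gamma)\to y_p$.*

(c) *For any Borel sets $\beta_n\subset\mathcal K$,*
$$\mathbb P(T^*\in\beta_n)-\tilde{\mathbb P}(T\in\beta_n\mid M=m)\to0.$$

Under $\tilde{\mathbb P}$ we write $N$ for $N(T)$. Choose a representation
$$T=\sum_{j=0}^{N-1}\alpha_j\varphi(x_j)$$
semialgebraically in $Z$. Outside a closed null set, $N$ is locally constant and the $\alpha_j,x_j$ are $C^2$ functions of $Z$ (definable choice and cell decomposition [5]). By minimality, the $\alpha_j$ are positive and the $\varphi(x_j)$ are affinely independent. Let $J_j$ be the differential of $\varphi$ on the tangent space of $X$ at $x_j$, and put
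$$L=\mathrm{span}\{\varphi(x_j)-\varphi(x_0)\},\qquad V=L+\sum_j\mathrm{range}\,J_j.$$
Let $\pi_L$ be the projector onto $L$, which has dimension $N-1$. Direct computation gives
$$J_j^{\mathsf T}\pi_pJ_j=\frac{p\gamma_p^2}nI,\qquad J_j^{\mathsf T}J_j=\frac{\xi_n'(1)}nI. \tag{3}$$

The next lemma splits $\Gamma$ into three parts. They account for changes of the weights, ordinary motion of the atoms, and motion along almost flat directions.

**Lemma 7** *Let Assumption A and Condition B hold. Then $\Gamma=\pi_L+C+R$, where $C,R\succeq0$ have range in $V\cap L^\perp$, and the following hold under $\tilde{\mathbb P}$.*

(a) *$\|C\|\to0$ and $\mathrm{tr}\,C\to(1-\theta)E_*$ in probability.*

(b) *$\tilde{\mathbb E}\,\mathrm{tr}\,\pi_p(\pi_L+R)\to p\gamma_p^2\tau_p$.*

(c) *Given $Z$, let $Y$ be a sum of independent Bernoulli variables whose means are the eigenvalues of $R$, and put $S=N-1+Y$. Then $S$ converges in law to $\mathrm{Poisson}(\theta E_*)$. For any Borel sets $\beta_n\subset\mathcal K$,*
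$$\mathbb P(T^*\in\beta_n)=\sum_{k=0}^m\binom mk\theta^k(1-\theta)^{m-k}\,\tilde{\mathbb P}(T\in\beta_n\mid S=k)+o(1), \tag{4}$$
*where only the term $k=0$ is present if $\theta=0$.*

The three lemmas are proved in Appendices A, B and C.

## References

[1] D. Amelunxen and P. Bürgisser. Intrinsic volumes of symmetric cones and applications in convex programming, *Math. Program. 149*, pp. 105–130, 2015.

[2] D. Belius, J. Černý, S. Nakajima and M. Schmidt. Triviality of the geometry of mixed $p$-spin spherical Hamiltonians with external field, *J. Stat. Phys. 186*, 2022.

[3] S. Burer and Y. Ye. Exact semidefinite formulations for a class of (random and non-random) nonconvex quadratic programs, *Math. Program. 181*, pp. 1–17, 2020.

[4] W.-K. Chen and A. Sen. Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed $p$-spin models, *Comm. Math. Phys. 350*, pp. 129–173, 2017.

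[5] L. van den Dries. *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.

[6] A. Jagannath and I. Tobasco. Low temperature asymptotics of spherical mean field spin glasses, *Comm. Math. Phys. 352*, pp. 979–1017, 2017.

[7] J.B. Lasserre. Duality and randomization in nonlinear programming, *ANZIAM J. 42 (E)*, pp. E27–E68, 2001.

[8] M. Lotz, M.B. McCoy, I. Nourdin, G. Peccati and J.A. Tropp. Concentration of the intrinsic volumes of a convex body, in *Geometric Aspects of Functional Analysis*, Springer, 2020.

[9] M. Meyer and M. Woodroofe. On the degrees of freedom in shape-restricted regression, *Ann. Statist. 28*, pp. 1083–1104, 2000.

[10] D. Panchenko. *The Sherrington–Kirkpatrick Model*, Springer, 2013.

[11] R. Schneider and W. Weil. *Stochastic and Integral Geometry*, Springer, 2008.

[12] M. Sellke. On marginal stability in low temperature spherical spin glasses, arXiv:2409.15728.

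[13] E. Subag. Following the ground states of full-RSB spherical spin glasses, *Comm. Pure Appl. Math. 74*, pp. 1021–1044, 2021.

[14] E. Subag and O. Zeitouni. The extremal process of critical points of the pure $p$-spin spherical spin glass model, *Probab. Theory Related Fields 168*, pp. 773–820, 2017.

[15] R.A. Vitale. The Wills functional and Gaussian processes, *Ann. Probab. 24*, pp. 2172–2178, 1996.

[16] A.L. Wang and F. Kılınç-Karzan. A geometric view of SDP exactness in QCQPs and its applications, arXiv:2011.07155.

[17] H. Yoshino and T. Rizzo. Step-wise responses in mesoscopic glassy systems: a mean field approach, arXiv:cond-mat/0608293.

## A Proof of Lemma 5

The expected operator norm of a standard Gaussian tensor of order $p$ is $O(p\sqrt n)$, and $\gamma_p$ decays geometrically. So the terms of degree above $d_n$ have $C^2$ norm tending to zero in probability, and results for the untruncated series apply to $Z$. The same bound and Gaussian concentration give the last sentence of the lemma.

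(a) The first limit is the ground state formula. For $|s|<1$, the polynomial $Z+s\pi_pZ$ is the model with $\gamma_p$ replaced by $(1+s)\gamma_p$. Evaluating its functional $\mathcal Q$ at the original $(\zeta,z)$ gives
$$\max_X(Z+s\pi_pZ)\le E_*+(s+s^2/2)y_p+o(1).$$
Thus $s[(\pi_pZ)(x)-y_p]\le s^2y_p/2+o(1)$ at every near-maximizer $x$. Use both signs of $s$ and let $s\to0$.

(b) By [12, Proposition 1.2], the radial derivative at near-maximizers converges uniformly to $r=z\xi''(1)+1/z$. Uniformly on $X$, the spectral law of $-\nabla^2Z(x)$ is asymptotic to the semicircle of radius $2\sqrt{\xi''(1)}$ centred at the radial derivative. This is the GOE deviation bound at speed $n^2$ combined with a net; see [13] and the discussion following [12, Proposition 1.2].

Since $r\ge2\sqrt{\xi''(1)}$, the limit $\sigma$ is carried by $[0,\infty)$. Using $z^2\xi''(1)\le1$,
$$\int t^{-1}\sigma(dt)=\frac{r-\sqrt{r^2-4\xi''(1)}}{2\xi''(1)}=z.$$

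(c) This is [12, Corollary 1.4]. ♠

## B Proof of Lemma 6

Let $\Delta=\dim\mathcal H$ and $W=(2\pi)^{-\Delta/2}\int e^{-|H|^2/2}dZ$.

**(a)** Let $\Sigma=sI+t\pi_p$. The vector $H$ lies in the normal cone of $\mathcal K$ at $T$. Hence $Z'=H+\Sigma T$ holds exactly when $T$ is the maximizer $T_\Sigma(Z')$ of $\langle Z',T'\rangle-\frac12\langle T',\Sigma T'\rangle$ over $\mathcal K$. So $Z\mapsto Z'$ is a bi-Lipschitz bijection, with Jacobian determinant
$$\det(I-\Gamma+\Sigma\Gamma)=\det(I-\Gamma+\Gamma^{1/2}\Sigma\Gamma^{1/2})>0. \tag{5}$$
Changing variables gives, with $Z'$ standard Gaussian,
$$W\,\tilde{\mathbb E}\det(I-\Gamma+\Sigma\Gamma)=\mathbb E\exp\big(\langle Z',\Sigma T_\Sigma\rangle-\tfrac12|\Sigma T_\Sigma|^2\big).$$
The atoms of $T_\Sigma$ maximize the polynomial $Z'-\Sigma T_\Sigma$, which differs from $Z'$ by $O(1/n)$ on $X$. By Lemma 5, the exponent tends to $sE_*+ty_p$ in probability, and its exponential is uniformly integrable. Taking $\Sigma=I$ gives $W\to e^{E_*}$, and (a) follows.

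**(b)** The density of $\tilde{\mathbb P}$ relative to the standard Gaussian law is $e^{\Psi}/W\le e^{\max_XZ}/W$. It is bounded in $L^2$, so Lemma 5 transfers. Since $\nabla(|H|^2/2)=H$, integration by parts gives
$$\tilde{\mathbb E}\,\mathrm{tr}(\pi_p\Gamma)=\tilde{\mathbb E}\langle\pi_pT,H\rangle=\tilde{\mathbb E}\sum_j\alpha_j(\pi_pZ)(x_j)+O(1/n)\to y_p.$$

**(c)** We show that both probabilities are given by a curvature measure of $\mathcal K$.

*Step 1: the projection problem.* Let $\Phi_j(\mathcal K,\cdot)$ be the curvature measures of $\mathcal K$. They are defined by the local Steiner formula
$$\mathrm{vol}\{Z\mid T\in\beta,\ |H|\le\rho\}=\sum_j\kappa_{\Delta-j}\,\rho^{\Delta-j}\,\Phi_j(\mathcal K,\beta),$$
where $\kappa_k$ is the volume of the unit ball of $R^k$, and $\Phi_j$ is homogeneous of degree $j$. Use the change of variables of (a) with $\Sigma=sI$, and apply this formula to $s\mathcal K$. This gives
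$$W\,\tilde{\mathbb E}[1_\beta(T)s^M]=\sum_js^j(2\pi)^{-j/2}\Phi_j(\mathcal K,\beta).$$
Therefore
$$\tilde{\mathbb P}(T\in\beta\mid M=m)=\Phi_m(\mathcal K,\beta)/\Phi_m(\mathcal K,\mathcal K). \tag{6}$$

*Step 2: PP as an exit problem.* Let $F:\mathcal H\to R^{m+1}$ have rows $Z_0,\dots,Z_m$, and let $K=F\mathcal K$. In each unit direction, the support function of $K$ has the law of $\max_Xf_0$. By convexity it converges to $E_*$ uniformly, in probability. So for some $\delta_n\to0$ the event
$$\Omega_n=\{K\text{ lies between the centred balls of radii }E_*-\delta_n\text{ and }E_*+\delta_n\}$$
has probability tending to one.

On $\Omega_n$, let $y=(v,b)$ be the point where the half-line $\{(-t,b)\mid t\ge0\}$ leaves $K$. Every outer unit normal $u$ at $y$ is within $o(1)$ of $y/|y|$. By Condition B, all coordinates of $u$ are negative for large $n$. Thus $\lambda_i=u_i/u_0>0$, and
$$y_0'+\sum_i\lambda_i(y_i'-b_i)\ge v\qquad\text{for all }y'\in K.$$
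It follows that $\max\mathrm D=\min\mathrm{PP}=v$, and that $\mu$ is optimal exactly when $F\int\varphi\,d\mu=y$. Hence, almost surely on $\Omega_n$, $T^*\in\beta$ if and only if $y\in F\beta$.

*Step 3: the exit law does not depend on $b$.* The law of $F$ and the event $\Omega_n$ are invariant under the orthogonal group of $R^{m+1}$. We may therefore fix $K$ and apply a Haar orthogonal matrix to the half-line. Write the result as $y_t=a+tw$, where $w\perp a$, $|w|=1$ and $|a|=|b|$.

Let $\psi$ be smooth and vanish near the ball of radius $|b|$. Its value at the exit point is
$$\int_0^\infty1_K(y_t)\langle\nabla\psi(y_t),w\rangle\,dt.$$
The point $y_t$ is uniform on the sphere of radius $\rho=(|b|^2+t^2)^{1/2}$. By symmetry, $\mathbb E[w\mid y_t]=ty_t/\rho^2$. Since $t\,dt=\rho\,d\rho$, the mean of the integral is
$$\int_0^\infty\mathbb E\big[1_K(\rho e)\langle\nabla\psi(\rho e),e\rangle\big]\,d\rho,$$
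with $e$ a uniform unit vector. This is the mean of $\psi$ at the exit point of a uniform ray from the origin.

The exit law thus has density $\langle y,u(y)\rangle/(\omega|y|^{m+1})$ with respect to area on $\partial K$, where $\omega$ is the area of the unit sphere of $R^{m+1}$. On $\Omega_n$ this density is $(1+o(1))/(\omega E_*^m)$. Also, $\mathrm{area}(\partial K)\le\omega\max_K|y|^m$ is uniformly integrable. Hence
$$\mathbb P(T^*\in\beta_n)=\frac{\mathbb E\,\mathrm{area}(\partial K\cap F\beta_n)}{\omega E_*^m}+o(1). \tag{7}$$

*Step 4: the projection formula.* Write $F=BU$ with $B=(FF^{\mathsf T})^{1/2}$. Then $U$ has Haar-distributed orthonormal rows and is independent of $B$. The projection formula for curvature measures [11, Section 6.2] states that
$$\mathbb E\,\mathrm{area}(\partial(U\mathcal K)\cap U\beta)=c\,\Phi_m(\mathcal K,\beta)$$
for Borel $\beta\subset\mathcal K$, with $c$ depending only on $m$ and $\Delta$.

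The matrix $B$ multiplies an area element with normal $u$ by $\det B\,|B^{-1}u|$, whose mean does not depend on $u$. So the main term of (7) is $c_n\Phi_m(\mathcal K,\beta_n)$, with $c_n$ independent of $\beta_n$. Taking $\beta_n=\mathcal K$ shows that $c_n\Phi_m(\mathcal K,\mathcal K)\to1$. Compare with (6). ♠

## C Proof of Lemma 7

**The decomposition.** Each $x_j$ maximizes $H(\cdot)$ on $X$, so $A_j:=-\nabla^2H(x_j)\succeq0$. The polynomials $H$ and $Z$ differ by $O(1/n)$ in $C^2$, so Lemma 5 applies to the $x_j$ and the $A_j$.

For small $\ell\in L$, the vector $T+\ell$ is a convex combination of the same atoms, and so it is the projection of $Z+\ell$. Hence $\Gamma$ is the identity on $L$. Differentiating the representation of $T$ shows that $\mathrm{range}\,\Gamma\subset V$.

Take $h\in\mathcal H$ and tangent vectors $w_j$ at $x_j$. In the definition of $\Psi(Z+sh)$, use the competitor $T'=\sum_j\alpha_j\varphi(\exp_{x_j}sw_j)$. The terms of second order in $s$ give
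$$\langle h,\Gamma h\rangle\ge2\sum_j\alpha_j\langle J_j^{\mathsf T}h,w_j\rangle-\sum_j\alpha_j\langle w_j,A_jw_j\rangle-\Big|\sum_j\alpha_jJ_jw_j\Big|^2.$$
By (3), the last square is at most $\varepsilon\sum_j\alpha_j|w_j|^2$ whenever $\varepsilon\ge\xi'(1)/n$. Maximizing over the $w_j$ yields
$$\Gamma\succeq C_\varepsilon:=\sum_j\alpha_jJ_j(A_j+\varepsilon I)^{-1}J_j^{\mathsf T},\qquad\|C_\varepsilon\|\le\frac{\xi'(1)}{n\varepsilon}.$$

By Lemma 5(b), we can choose $\varepsilon_n\to0$ so slowly that $n\varepsilon_n\to\infty$ and $n^{-1}\mathrm{tr}(A_j+\varepsilon_nI)^{-1}\to z$ in probability, uniformly in $j$. With $Q=I-\pi_L$, set
$$C=QC_{\varepsilon_n}Q,\qquad R=Q(\Gamma-C_{\varepsilon_n})Q.$$
These operators are positive semidefinite, have range in $V\cap L^\perp$, and satisfy $\Gamma=\pi_L+C+R$.

**(a) and (b).** We have $N-1\le\mathrm{tr}\,\Gamma=\tilde{\mathbb E}[M\mid Z]$, which is bounded in $L^2$. The nuclear norm of $C_{\varepsilon_n}-C$ is at most $2(N-1)\|C_{\varepsilon_n}\|$, which tends to zero in probability. So (3) gives
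$$\mathrm{tr}\,C\to\xi'(1)z=(1-\theta)E_*,\qquad \mathrm{tr}\,\pi_pC\to p\gamma_p^2z.$$
These limits hold in probability, and also in mean because both traces are at most $\mathrm{tr}\,\Gamma$. This proves (a). Subtracting the second limit from Lemma 6(b) proves (b).

**(c)** For $k\ge2$, convexity and monotonicity of the trace of the $k$th power give
$$0\le\mathrm{tr}(R+C)^k-\mathrm{tr}\,R^k\le k\,\mathrm{tr}\,C(R+C)^{k-1}\le k\|C\|\,\mathrm{tr}\,\Gamma.$$
Expand the logarithm of the determinant, and put $\chi=(1-\theta)E_*$. For fixed $s\in(0,1]$ we obtain
$$\det(I-\Gamma+s\Gamma)-e^{(s-1)\chi}s^{N-1}\det(I-R+sR)\to0$$
in probability. The convergence also holds in mean, since both terms lie in $[0,1]$. Thus
$$\tilde{\mathbb E}[1_{\beta_n}(T)s^M]-e^{(s-1)\chi}\,\tilde{\mathbb E}[1_{\beta_n}(T)s^S]\to0.$$
Taking $\beta_n=\mathcal K$ and using Lemma 6(a) gives the Poisson limit of $S$.

These functions of $s$ are analytic and uniformly bounded on the unit disc, so by Vitali's theorem their coefficients also differ by $o(1)$:
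$$\tilde{\mathbb P}(T\in\beta_n,\,M=m)=\sum_{k=0}^m\tilde{\mathbb P}(T\in\beta_n,\,S=k)\frac{e^{-\chi}\chi^{m-k}}{(m-k)!}+o(1).$$
Divide by $\tilde{\mathbb P}(M=m)\to e^{-E_*}E_*^m/m!$ and apply Lemma 6(c). This gives (4). ♠

## D Proof of Theorem 1

Since $N-1\le S$, part (a) follows from (4). On $\Omega_n$ the gap is zero if and only if $N=1$, so (a) also gives the lower bound in (b).

For the upper bound, consider
$$\mathcal D(s,t)=\det\big(I-\Gamma+(sI+t\pi_p)\Gamma\big).$$
By (5), this is the determinant of a linear combination of positive semidefinite matrices with coefficients $1,s,t$. So it is a polynomial with nonnegative coefficients. The convergence in Lemma 6(a) is therefore coefficientwise. In particular, the mean coefficient of $s^0t^m$ tends to $e^{-E_*}y_p^m/m!$.

On $\{N=1\}$, the range of $\Gamma$ lies in that of $J_0$. By (3),
$$\Gamma^{1/2}\pi_p\Gamma^{1/2}=a_n\Gamma,\qquad a_n=p\gamma_p^2/\xi_n'(1).$$
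Hence $\mathcal D(0,t)=\tilde{\mathbb E}[(a_nt)^M\mid Z]$ on this event. Discarding the nonnegative contribution of $\{N\ge2\}$, we get
$$a_n^m\,\tilde{\mathbb P}(N=1,\,M=m)\le e^{-E_*}y_p^m/m!+o(1).$$
Lemma 6(a) and (c) now give
$$\limsup\mathbb P(N=1)\le\Big(\frac{\xi'(1)(z+\tau_p)}{E_*}\Big)^m.$$
Take the infimum over $p$. ♠

## E Proof of Theorem 3

It suffices to prove that $\mathrm{tr}\,R\to0$ in $\tilde{\mathbb P}$-probability. Then $Y=0$ and $S=N-1$ with probability tending to one, and (4) gives the result.

**Case (i).** Here $p$ can be taken arbitrarily large, and $\tau_p\to0$ as $p\to\infty$.

*Step 1: the atoms are separated.* Suppose that two atoms have inner product $q\ge1-1/p$, with $p\ge2$. Let $\ell\in L$ be the difference of their images under $\varphi$. Then
$$\mathrm{tr}\,\pi_p\pi_L\ge\frac{|\pi_p\ell|^2}{|\ell|^2}=\frac{\gamma_p^2(1-q^p)}{\xi_n(1)-\xi_n(q)}\ge\frac{\gamma_p^2}{\xi'(1)}\sum_{i<p}q^i\ge\frac{p\gamma_p^2}{e\,\xi'(1)}.$$
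By Lemma 7(b) and Markov's inequality, this event has probability at most $e\,\xi'(1)\tau_p+o(1)$.

If $\xi$ is even, the same bound applies to $|q|$, because $\varphi(-x)=\varphi(x)$. Otherwise, take an odd $p'$ with $\gamma_{p'}>0$. The odd function $\pi_{p'}Z$ is close to $y_{p'}>0$ at every atom, and its Lipschitz constant is bounded in probability. So no two atoms are nearly antipodal.

Finally, $N$ is bounded in probability. For every $\eta>0$ there are therefore $N_0$ and $\delta>0$ such that the event
$$\mathcal E=\{N\le N_0,\ \ |\langle x_i,x_j\rangle|\le1-\delta\ \text{ for }i\ne j\}$$
has probability at least $1-\eta$ for large $n$.

*Step 2: a high degree detects every motion of separated atoms.* Take $p$ so large that $N_0(p+1)^2(1-\delta)^{p-2}\le\frac12$, and work on $\mathcal E$. Any $h\in V\cap L^\perp$ can be written
$$h=\sum_j\big(J_jw_j+c_j\varphi(x_j)\big),\qquad\sum_jc_j=0.$$
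Then $h=Q\sum_jJ_jw_j$, so (3) gives
$$|h|^2\le\frac{N_0\,\xi'(1)}n\sum_j|w_j|^2.$$
On the other hand, $\pi_ph=\gamma_pn^{-1/2}\sum_jh_j$, where
$$h_j=c_jx_j^{\otimes p}+\sum_{l=1}^px_j^{\otimes(l-1)}\otimes w_j\otimes x_j^{\otimes(p-l)}.$$
The $p+1$ terms of $h_j$ are mutually orthogonal, so $|h_j|^2\ge p|w_j|^2$. For $i\ne j$, a term of $h_i$ and a term of $h_j$ carry $x_i$ and $x_j$ in at least $p-2$ common slots. Hence
$$|\langle h_i,h_j\rangle|\le(p+1)^2(1-\delta)^{p-2}|h_i||h_j|.$$
By the choice of $p$, we get $|\sum_jh_j|^2\ge\frac p2\sum_j|w_j|^2$. Therefore
$$|\pi_ph|^2\ge\frac{p\gamma_p^2}{2N_0\,\xi'(1)}\,|h|^2.$$

Apply this to the eigenvectors of $R$ with nonzero eigenvalue, and use Lemma 7(b):
$$\limsup\tilde{\mathbb E}[1_{\mathcal E}\,\mathrm{tr}\,R]\le2N_0\,\xi'(1)\,\tau_p.$$
The left side does not depend on $p$. Let $p\to\infty$, and then $\eta\to0$.

**Case (ii).** By Lemma 5(c), with probability tending to one, $A_j\succeq\frac a2I$ for all $j$. Then $C_0=\sum_j\alpha_jJ_jA_j^{-1}J_j^{\mathsf T}$ is defined.

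Take $h\in L^\perp$, and let $\dot x_j$ be the derivative of $x_j$ in the direction $h$. Differentiating $J_j^{\mathsf T}H=0$ gives $A_j\dot x_j=J_j^{\mathsf T}(h-\Gamma h)$. Moreover, $\Gamma h-\sum_j\alpha_jJ_j\dot x_j\in L$, while $h$ and $h-\Gamma h$ are orthogonal to $L$. Thus
$$\sum_j\alpha_j\langle\dot x_j,A_j\dot x_j\rangle=\langle h-\Gamma h,\Gamma h\rangle\le\langle h,\Gamma h\rangle=\sum_j\alpha_j\langle J_j^{\mathsf T}h,\dot x_j\rangle.$$
The Cauchy–Schwarz inequality now gives $\langle h,\Gamma h\rangle\le\langle h,C_0h\rangle$. Hence
$$\mathrm{tr}\,R\le\mathrm{tr}(C_0-C_{\varepsilon_n})\le4\xi'(1)\varepsilon_n/a^2\to0.$$
♠

## F Proof of Theorem 4

For large $n$, two consecutive degrees at least $2$ occur in $\mathcal H$. So $T^*$ determines the integral of every quadratic polynomial on $X$. If $T^*$ has atoms $x_0,x_1$, every optimal measure integrates the nonnegative polynomial $(1-\langle x,x_0\rangle)(1-\langle x,x_1\rangle)$ to zero. It is therefore carried by $\{x_0,x_1\}$, and its weights are determined by $T^*$. This proves uniqueness.

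Let $\rho$ be a subsequential limit of the law of $q=\langle x_0,x_1\rangle$ given $N=2$.

For $t>0$, replace $\xi$ by $t^2\xi$ and $b$ by $tb$. The optimal measures of PP do not change. The minimizer of $\mathcal Q$ becomes $(\zeta/t,z/t)$, so $E_*$ becomes $tE_*$ and $\theta$ is unchanged. Let $\tilde{\mathbb P}_t$ be the law of Section 3 for this model.

By Appendix E, $\mathrm{tr}\,R\to0$ in probability, and also in mean since $\mathrm{tr}\,R\le\mathrm{tr}\,\Gamma$. Lemma 7 then gives three facts under $\tilde{\mathbb P}_t$, along the subsequence:

- $N-1$ converges in law to $\mathrm{Poisson}(t\theta E_*)$, with bounded second moment;
- the law of $q$ given $N=2$ converges to $\rho$, by (4);
- $\tilde{\mathbb E}_t\,\mathrm{tr}\,\pi_p\pi_L\to t\,p\gamma_p^2\tau_p=t\gamma_p^2\int(1-q^p)\,\nu(dq)$.

The trace $\mathrm{tr}\,\pi_p\pi_L$ vanishes on $\{N=1\}$. On $\{N=2\}$ it equals $\gamma_p^2(1-q^p)/(\xi_n(1)-\xi_n(q))$. On $\{N\ge3\}$ it is at most $N-1$, which contributes $O(t^2)$ in the limit.

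Since $\xi$ has odd terms, $(\xi(1)-\xi(q))/(1-q)$ extends to a continuous positive function on $[-1,1]$. It is the uniform limit of its truncations. Passing to the limit in $n$, we obtain
$$t\theta E_*e^{-t\theta E_*}\int\frac{1-q^p}{\xi(1)-\xi(q)}\,\rho(dq)=t\int(1-q^p)\,\nu(dq)+O(t^2).$$
Divide by $t$ and let $t\to0$. The finite measures
$$\frac{1-q}{\xi(1)-\xi(q)}\,\rho(dq)\qquad\text{and}\qquad\frac{1-q}{\theta E_*}\,\nu(dq)$$
then give the same integral to $1+q+\dots+q^{p-1}$ for all large $p$.

The span of these polynomials contains every large power of $q$, together with a polynomial that does not vanish at $0$. It is therefore dense in $C[-1,1]$, and the two measures coincide. This identifies $\rho$. ♠
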